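# On Undominated Difference-of-Convex-SOS Decompositions for Polynomials: Exact Construction and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A difference-of-convex (DC) decomposition of a polynomial is undominated if no nontrivial convex polynomial can be removed from both components. Niu, Le Thi and Pham asked how to generate undominated difference-of-convex-sums-of-squares (DC-SOS) decompositions beyond the quadratic case. First, we construct one of minimal degree for every polynomial of degree at least three that is neither convex nor concave. For fixed degree and rational data, the construction is exact, solves no semidefinite program, and runs in polynomial time, given one positive and one negative second directional derivative. In odd degree no such witness is needed. Second, we prove lower bounds. Without the witness the task is NP-hard in every even degree at least four. Reducing a *given* decomposition to an undominated one is NP-hard in every degree at least four. Finally, the leading forms of our components can be made arbitrarily large, so that an undominated decomposition can make the DC algorithm arbitrarily slow.

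## 1. Introduction

This article concerns decompositions of a polynomial into convex components that have no removable common part. Polynomials are real, and convexity is always meant on the whole space. We write $q_{[m]}$ for the homogeneous part of degree $m$ of $q$, $\|q\|_1$ for the sum of the absolute values of its coefficients, and $\partial_v$ for the derivative in the direction $v$. A polynomial is CSOS if it is convex and a sum of squares (SOS). A *rational SOS* is a sum of squares of rational polynomials with positive rational weights.

To minimize $p=g-h$ over a closed convex set $\mathcal D\subset\mathbb R^n$, with $g$ and $h$ convex, the DC algorithm (DCA) iterates
$$\xi^{j+1}\in\operatorname{argmin}\{g(\xi)-\langle\nabla h(\xi^j),\xi\rangle:\xi\in\mathcal D\}.\tag{DCA}$$
Removing a common convex part from $g$ and $h$ tightens the majorant of $p$ used in each step. This is the reason for seeking undominated decompositions.

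I.M. Bomze and M. Locatelli [5] studied them for quadratic functions. A.A. Ahmadi and G. Hall [2] extended the notion to polynomials. They proved that minimizing the integral of $\operatorname{tr}\nabla^2g$ over the sphere gives an undominated decomposition, and that this program is NP-hard for quartics. They then turned to relaxations. Y.S. Niu, H.A. Le Thi and D.T. Pham [8] gave exact DC-SOS decompositions of the minimal degree $2\lceil\deg(p)/2\rceil$ without semidefinite programming (SDP). They left open how to obtain undominated ones, which they expected to reduce the number of DCA iterations [8, section 6]. Later work treats power-sum decompositions [12] and the effect of domination on cutting-plane models [9]. To our knowledge, no polynomial-time construction of an undominated decomposition was known even for cubics.

Our contributions are the following.

(i) We construct in Section 3 a convex *model polynomial* of each even degree $m\ge4$. For cubics and quartics it is
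$$t^4+(5t^2+6t+9)\|x\|^2+\|x\|^4,\qquad (t,x)\in\mathbb R\times\mathbb R^{n-1}.$$

(ii) We show in Section 4 that every polynomial of degree $m-1$ or $m$ that is neither convex nor concave has an undominated DC-SOS decomposition in which one component is this model, up to scaling, an affine summand and an affine change of variables. For fixed $m$ and rational data, it is computed exactly in polynomial time from a witness of nonconvexity and nonconcavity. Such a witness is easy to find for every polynomial of odd degree at least three.

(iii) We prove in Section 5 that, unless P = NP, the witness cannot be dropped in even degree, and a given decomposition of a polynomial of degree at least four cannot be reduced efficiently to an undominated one. We also prove that every polynomial in (ii) has undominated decompositions for which DCA is arbitrarily slow on any closed convex set where the polynomial is bounded below.

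Thus, in fixed degree, the only obstacle to computing an undominated decomposition of such a polynomial is finding the witness. On the other hand, being undominated gives no guarantee of quality.

Two ingredients have clear precedents. Zeros of the Hessian form are used to describe faces of the cone of convex forms in [1]. Perturbing a nonnegative polynomial while keeping its nondegenerate zeros goes back to Hilbert; see [10].

## 2. Undominated decompositions

### 2.1. Definitions and main theorem

**Definition 2.1** (Undominated decomposition). A decomposition $p=g-h$ into polynomials is DC if $g,h$ are convex, and DC-SOS if they are CSOS. Consider the properties:

- (U1) every convex polynomial $s$ such that $g-s$ and $h-s$ are convex is affine;
- (U2) every CSOS polynomial $s$ such that $g-s$ and $h-s$ are CSOS is zero.

A DC-SOS decomposition is *undominated* if it has both.

Property (U1) is the definition in [2], and (U2) corresponds to domination as used in [8, section 4.1]. Note that (U1) implies (U2) if $g$ or $h$ has a real zero, since a nonnegative affine function is constant.

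**Definition 2.2** (Witness). A *witness* for $p$ is a tuple $(\xi^+,v^+,\xi^-,v^-)$ with $\partial_{v^+}^2p(\xi^+)>0>\partial_{v^-}^2p(\xi^-)$.

A witness exists if and only if $p$ is neither convex nor concave.

**Theorem 2.3.** *Fix an even $m\ge4$. Let $p$ be a polynomial on $\mathbb R^n$ of degree $m-1$ or $m$ that is neither convex nor concave, and let $L\ge1$.*

*(i) There is an undominated DC-SOS decomposition $p=g-h$ with $\deg g=\deg h=m$ and*
$$g_{[m]}(\xi)\ge L\|\xi\|^m,\qquad h_{[m]}(\xi)\ge L\|\xi\|^m.\tag{2.1}$$

*(ii) Given rational $p$, rational $L$ and a rational witness, such $g$ and $h$ can be computed, with rational SOS representations, in time polynomial in $n$ and the bit size of the input.*

**Corollary 2.4.** *For rational polynomials of any fixed odd degree at least three, an undominated DC-SOS decomposition of minimal degree can be computed in polynomial time.*

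*Proof.* Let $D=\deg p$. Choose a monomial of $p_{[D]}$ and set the variables not in it to zero. Searching $\{0,\dots,D\}$ for each remaining variable gives $v$ with $p_{[D]}(v)\ne0$. Then $u\mapsto\partial_v^2p(uv)$ has odd degree, so a root bound supplies a witness. ∎

Note that a rational point with indefinite Hessian also supplies a witness. For a monomial involving at least two variables, $(1,\dots,1)$ is such a point.

*Remark 2.5.* It is stated in [8, section 3.4] that minimal basis spectral difference-of-SOS decompositions have no removable common SOS part. We do not use this statement, which fails in general. The positive polynomial $1-\xi^2+\xi^6$ is SOS, and its unique Gram matrix in the minimal basis $(1,\xi,\xi^3)$ is $\operatorname{diag}(1,-1,1)$. The spectral decomposition is $(1+\xi^6)-\xi^2$, from which $\xi^2$ can be removed.

### 2.2. Preliminary results

We use three standard facts.

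- **(F1)** If a convex polynomial $s$ is affine on a line with direction $v$, then $\partial_vs$ is constant [11, Theorem 8.6].
- **(F2)** Let $m$ be even, $\deg e\le m$ and $\|e\|_1\le c$. Then $c(1+\sum_i\xi_i^m)+e$ is SOS, and the term $1$ may be omitted if $e$ is a form of degree $m$. This follows monomial by monomial from Hurwitz's explicit rational SOS representation of $\sum_{i=1}^mz_i^m\pm m\,z_1\cdots z_m$ [6].
- **(F3)** Suppose a set with nonempty interior is defined by a first-order formula of fixed size, in rational polynomials of bounded degree. Then a rational point of it can be found in polynomial time by cylindrical algebraic decomposition [4, Chapter 11].

**Lemma 2.6.** *If $\deg p\ge3$ and $p$ is neither convex nor concave, then the restriction of $p$ to some line is neither convex nor concave. For rational $p$ of fixed degree, a rational such line can be found in polynomial time from a rational witness.*

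*Proof.* Suppose that $p$ is convex or concave on every line, and let $P$ be its leading form. Then $\deg p$ is even. If $P(v)>0$, then $p$ is convex on every line with direction $v$. Hence $\partial_v^2p\ge0$, and so $\partial_v^2P\ge0$, on $\mathbb R^n$. The reverse inequalities hold if $P(v)<0$.

If $P$ did not change sign, the density of $\{P\neq0\}$ would make $p$ convex or concave. So $P$ takes both signs on some plane through the origin. In that plane it changes sign across two independent directions $v,v'$, and $\partial_v^2P=\partial_{v'}^2P=0$ by continuity. The restriction of $P$ to the plane therefore has degree at most two, a contradiction.

For the algorithm, find $v$ with $P(v)\neq0$ as in Corollary 2.4. Restrict $p$ to $\xi^++\operatorname{span}\{\xi^--\xi^+,v^+,v^-,v\}$. The first part applies to this restriction, which has at most four variables. The required lines form an open set, so (F3) applies. ∎

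## 3. Model polynomials

From now on $m=2d\ge4$.

**Definition 3.1** (Model). A *model* is a rational polynomial $f(t,r)=t^m+r^2K(t,r^2)$ of degree $m$ with the following properties, where $k(t)=K(t,0)$.

- (M1) $f$ is convex, $f_{rr}>0$ everywhere, and $\nabla^2f_{[m]}\succ0$ away from the origin.
- (M2) $\nabla^2f(t,r)\succ0$ whenever $t\le0$ and $(t,r)\ne0$, and $k(0)k''(0)>2k'(0)^2$.
- (M3) Every convex polynomial $s(r)$ such that $f-s$ is convex is affine.
- (M4) $K(t,r^2)-c_Kr^{m-2}$ is a rational SOS for some rational $c_K>0$.

### 3.1. The quartic model

**Proposition 3.2.** *The polynomial $f=t^4+(5t^2+6t+9)r^2+r^4$ is a model.*

*Proof.* We have $f_{rr}>0$ and
$$\tfrac1{12}\det\nabla^2f=3r^2(t-1)^2+9(r^2-t^2-t)^2+(r^2+t^2-3t)^2.$$
The right side has a positive definite leading form and vanishes exactly at $(0,0)$ and $(1,\pm\sqrt2)$. Together with $9\cdot10>2\cdot6^2$, this gives (M1) and (M2).

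At $(1,\pm\sqrt2)$ we have $f_{tt}>0$, so the null vector of $\nabla^2f$ has a nonzero $r$-component. For $s$ as in (M3), $s''$ is therefore a nonnegative polynomial of degree at most two that vanishes at $\pm\sqrt2$. Hence $s''=0$. Property (M4) holds with $c_K=1$. ∎

### 3.2. Models of higher degree

**Proposition 3.3.** *A model exists for every even $m\ge6$.*

*Proof.* We perturb $X^m+Y^m$ so that its Hessian stays singular at exactly three points.

▷ **A linear system.** Let $\mathcal U$ be the space of symmetric polynomials $C=\sum c_{ij}X^iY^j=\sum_ic_i(Y)X^i$ of degree at most $m$ with $c_{00}=c_{10}=0$ and
$$c_i(1)=0\quad(2\le i\le m-1),\qquad c_i'(1)=0\quad(1\le i\le d).\tag{3.1}$$
Let $\Delta_i(C)$ be the coefficient of $X^i$ in $C(X,X)$. Prescribe $c_2$, of degree at most $m-2$ and divisible by $(1-Y)^2$. Prescribe also $\Delta_i$ for $i\in\{2,\dots,m-2,m\}$. The following rule produces $C\in\mathcal U$ with these data, linearly over $\mathbb Q$.

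1. Set $c_{ij}=0$ for distinct $i,j\ge3$, and determine $c_{11}$ from $\Delta_2$.
2. For $i=3,\dots,m-2$ in turn, determine $c_{i0}$ from $\Delta_i$. If $i\le d$, then determine $c_{i1}$ and $c_{ii}$ from $c_i(1)=c_i'(1)=0$. If $i>d$, determine $c_{i1}$ from $c_i(1)=0$.
3. Determine $c_{m-1,1}$ from $c_1'(1)=0$, then $c_{m-1,0}$ from $c_{m-1}(1)=0$, and $c_{m0}$ from $\Delta_m$.

Let $\gamma=(1-Y)^2\omega(Y)$, where $\omega=2+2Y+Y^2$ if $m=6$, and $\omega=2+2Y+Y^2+Y^{m-4}$ if $m\ge8$. Then $\omega\ge1$, $\gamma$ is monic of degree $m-2$, and $\gamma=2-2Y-Y^2+O(Y^4)$.

Let $C^0$ be the solution with $c_2=\gamma$ and all prescribed $\Delta_i$ zero. The rule gives $c_{11}=-4$, $c_{30}=2$, $c_{31}=-3$ and $c_{40}=7/2$. Therefore
$$C^0(t+r,t-r)=r^2(8+16t+44t^2+12r^2)+(\text{terms of degree}\ge5).\tag{3.2}$$

Let $P_\tau$ be the solution with $c_2=0$ whose prescribed $\Delta_i$ are the coefficients of $2(X-\tau)^m$. Then $P_\tau=X^m+Y^m+O(\tau^2)$. There are arbitrarily small rational $\varepsilon>0$, and rational $\tau=O(\varepsilon)$, such that
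$$\Delta_{m-1}(P_\tau)+\varepsilon\Delta_{m-1}(C^0)=-2m\tau.$$
Indeed, if $\Delta_{m-1}(C^0)=0$, take $\tau=0$. Otherwise take a small $\tau$ of the appropriate sign and solve for $\varepsilon$. Put
$$\Phi=P_\tau+\varepsilon C^0=X^m+Y^m+\varepsilon C.$$
Then $C\in\mathcal U$, $C=C^0+O(\varepsilon)$, the coefficient of $X^2$ in $C$ is $\gamma$, and $\Phi(X,X)-2(X-\tau)^m$ is affine.

Substitute $X=\tau+t+r$ and $Y=\tau+t-r$, and subtract this affine function of $t$. The result defines $f$ by
$$2f=(t+r)^m+(t-r)^m+\varepsilon r^2J(t,r).$$
Here $J$ is even in $r$ and has bounded coefficients as $\varepsilon\to0$. By (3.2) and $m\ge6$, its terms of degree at most two tend to $8+16t+44t^2+12r^2$. The discs and constants below do not depend on the small parameter $\varepsilon$.

▷ **Near $(t,r)=0$.** The Hessian of $r^2J$ is $\operatorname{diag}(r,1)\,H\operatorname{diag}(r,1)$, where
$$H=\begin{pmatrix}J_{tt}&2J_t+rJ_{tr}\\2J_t+rJ_{tr}&2J+4rJ_r+r^2J_{rr}\end{pmatrix},\qquad H(0)\to\begin{pmatrix}88&32\\32&16\end{pmatrix}\succ0.$$
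So $H\succ0$ on a fixed disc. The convex polynomial $(t+r)^m+(t-r)^m$ has a positive definite Hessian at $(t,0)$ for $t\neq0$. Hence $\nabla^2f\succ0$ on the punctured disc, and $f_{rr}(0)>0$. The inequality $\det H(0)>0$ is equivalent to $k(0)k''(0)>2k'(0)^2$.

▷ **Near $(X,Y)=(0,1)$.** Put $V=Y-1$. On a small fixed disc, (3.1) gives
$$C_{XX}\ge2V^2-O(|X|V^2+|X|^{d-1}|V|+X^{m-2})\ge V^2-O(X^{m-2}),$$
as well as $C_{XY}=O(|V|+|X|^d)$ and $\Phi_{YY}\ge1$. Consequently
$$\Phi_{XX}-\Phi_{XY}^2/\Phi_{YY}\ge\big(m(m-1)-O(\varepsilon)\big)X^{m-2}+\big(\varepsilon-O(\varepsilon^2)\big)V^2.$$
Thus $\nabla^2\Phi\succ0$ on the punctured disc, and its kernel at the centre is spanned by $(1,0)$. The point $(X,Y)=(1,0)$ is symmetric.

▷ **Elsewhere, including infinity.** Consider the compact set of unit vectors $(Z,X,Y)$ with $Z\ge0$ such that $Z=0$ or $(X,Y)/Z$ lies outside small open discs about $(0,0)$, $(0,1)$ and $(1,0)$. For unit $v$, the homogenized Hessian form is
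$$Z^{m-2}\partial_v^2\Phi(X/Z,Y/Z)=m(m-1)(X^{m-2}v_1^2+Y^{m-2}v_2^2)+\varepsilon B+O(\varepsilon^2),$$
where $B$ is the same form for $C^0$. The first term is nonnegative. Up to symmetry, it vanishes only if $X=0$ and $v=\pm(1,0)$, and there $B=2Z^{m-2}\gamma(Y/Z)>0$. By compactness the sum is positive for small $\varepsilon$.

The three singular points of the Hessian are $(t,r)=(0,0)$ and $(\frac12-\tau,\pm\frac12)$, and no kernel is the $r$-direction. This proves (M1) and (M2).

▷ **Property (M3).** By (3.1), $\Phi(X,1)$ is a multiple of $X^m$ plus an affine function. On this line $X=2r+1$, so $0\le s''(r)\le c(2r+1)^{m-2}$ for some $c$. Hence $s''$ is a constant multiple of $(2r+1)^{m-2}$. The line $X=1$ shows that it is also a constant multiple of $(2r-1)^{m-2}$, so $s''=0$.

▷ **Property (M4).** With $\rho=\varepsilon^{1/(m-2)}$,
$$\varepsilon^{-1}K(\rho t,\rho^2r^2)\to4+\sum_{j=1}^d\binom m{2j}t^{m-2j}r^{2j-2}.$$
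By (F2) the limit is interior to the SOS cone of degree $m-2$. So is $K(t,r^2)$ for small $\varepsilon$, and then so is $K(t,r^2)-c_Kr^{m-2}$ for small $c_K$. A rational interior point has a rational positive definite Gram matrix. ∎

### 3.3. Stability and rigidity

Fix a model $f$ and put $F(t,x)=f(t,\|x\|)$ on $\mathbb R\times\mathbb R^{n-1}$. The Hessian of $F$ is the direct sum of $\nabla^2f$, in a plane containing the $t$-axis and the point, and $(f_r/r)I$ on the orthogonal complement. Since $f_r/r$ is an average of values of $f_{rr}$, it is positive. So $F$ is convex.

For $\delta>0$ and odd $\mu\in\{1,\dots,m-3\}$, choose a polynomial $q_\mu(t)$ with
$$q_\mu''(t)=m(m-1)\delta^{m-2}\Big(\frac{t+b_\mu}{\delta-b_\mu}\Big)^\mu,\qquad b_\mu=\delta\Big(1-\frac\mu{m-2}\Big).$$
Its degree is less than $m$. Put $\zeta_*=(-\delta,0)$.

**Lemma 3.4** (Stability). *For every sufficiently small $\delta>0$ there is $\eta>0$, independent of $n$ and $\mu$, with the following property. Let $\deg G\le m$, and suppose that $G-F-q_\mu$ differs from an affine function by at most $\eta$ on the unit ball. Suppose that, for some $y=(1,w)$ with $\|w\|\le\eta$,*
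$$\nabla\partial_yG(\zeta_*)=0,\qquad\nabla\partial_y^2G(\zeta_*)=0.\tag{3.3}$$
*Then $G$ is convex.*

*Proof.* On $u>b_\mu$, the function $(u-b_\mu)^\mu/u^{m-2}$ has a unique maximum, at $u=\delta$, and this maximum is nondegenerate. Hence
$$\vartheta(t)=m(m-1)t^{m-2}+q_\mu''(t)$$
is positive except for a zero of order exactly two at $-\delta$.

The Schur complement $\sigma=f_{tt}-f_{tr}^2/f_{rr}$ has the form $m(m-1)t^{m-2}+r^2\sigma_1(t,r)$, where $\sigma_1$ is continuous and $\sigma_1(t,0)=k''-2k'^2/k$. By (M2), $\sigma_1>0$ on an open square about the origin. Take $\delta$ so small that this square contains $(-\delta,0)$. We examine $\sigma+q_\mu''$ in three regions.

- In the square it equals $\vartheta+r^2\sigma_1$, which is positive except at $(-\delta,0)$.
- For $t\ge0$ it is positive, because $q_\mu''>0$.
- For $t\le0$ outside the square, (M1) and (M2) give $\sigma\ge c(1+|t|)^{m-2}$ with $c>0$. Also $|q_\mu''|\le O(\delta)(1+|t|)^\mu$. So the sum is positive for small $\delta$.

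Thus $\nabla^2(F+q_\mu)\succ0$ except at $\zeta_*$, where its kernel is the $t$-axis. The leading form has a positive definite Hessian away from the origin. Moreover, up to terms of order four in $(x,w)$,
$$\partial_{(1,w)}^2(F+q_\mu)(t,x)=\vartheta(t)+k''(t)\|x\|^2+4k'(t)\langle x,w\rangle+2k(t)\|w\|^2.$$
Since $kk''>2k'^2$ at $-\delta$, the left side, as a function of $(t,x,w)$, has a positive definite Hessian on a closed ball $\mathcal B$ about $(\zeta_*,0)$.

Suppose first that $n\le4$. For small $\eta$, the corresponding function for $G$ is convex on $\mathcal B$. By (3.3) it has a critical point with value zero in $\mathcal B$, so it is nonnegative on $\mathcal B$. The pairs of a point and a direction that are not represented in the interior of $\mathcal B$ form a compact set, once points at infinity are included. On that set the homogenized Hessian form of $F+q_\mu$ is positive, and so is that of $G$ for small $\eta$. Hence $G$ is convex.

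For general $n$, take any point $\zeta$ and direction $v$, and restrict $G$ to the span of the $t$-axis, $y$, $\zeta$ and $v$. The hypotheses pass to this subspace of dimension at most four. So $\partial_v^2G(\zeta)\ge0$. ∎

**Lemma 3.5** (Rigidity). *For every $\delta>0$ there is $\eta>0$, independent of $n$, with the following property. Let $s$ and $F-s$ be convex polynomials. If $\partial_y^2s(\zeta_*)=0$ for some $y=(1,w)$ with $\|w\|\le\eta$, then $s$ is affine.*

*Proof.* Suppose first that $n=2$. Let $\mathcal F$ be the set of Hessians of convex polynomials $s$ such that $f-\varepsilon s$ is convex for some $\varepsilon>0$. It is a face of the closed cone of Hessians of convex polynomials of degree at most $m$. Hence it is closed [11, Corollary 18.1.1].

For $\nabla^2s\in\mathcal F$ we have $0\le s_{tt}(t,0)\le ct^{m-2}$, so $s_{tt}(t,0)$ is a constant multiple of $t^{m-2}$. If $s_{tt}(\zeta_*)=0$, then $s$ is affine on the $t$-axis. By (F1), $s$ is a multiple of $t$ plus a polynomial in $r$, and by (M3) it is affine. Thus $s_{tt}(\zeta_*)>0$ on the compact unit sphere of $\mathcal F$. The same holds for $\partial_y^2s(\zeta_*)$ when $|w|\le\eta$, for some $\eta>0$.

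For $n>2$, apply this to a plane containing the $t$-axis and $y$. It gives $s_{tt}(\zeta_*)=0$. Now apply it with $w=0$ to every plane containing the axis. On each of these planes $s$ agrees with its tangent at the origin, and they cover $\mathbb R^n$. For $n=1$ the argument on the axis suffices. ∎

We now fix rational $\delta,\eta>0$ for which both lemmas hold and
$$k(-\delta)+2\delta k'(-\delta)/(m-2)>0.\tag{3.4}$$
We also fix a rational $c_F>0$ with $F_{[m]}(\zeta)\ge c_F\|\zeta\|^m$. These constants depend only on $m$.

## 4. Undominated DC-SOS decomposition technique

Let $p$ and $L$ be as in Theorem 2.3. We place a large copy of $F$ near an inflection point of $p$, in such a way that the sum satisfies (3.3) exactly.

### 4.1. Decomposition on a line

By Lemma 2.6 there are affine coordinates $(u,z)\in\mathbb R\times\mathbb R^{n-1}$ in which $\varphi(u)=p(u,0)$ is neither convex nor concave. Let $v$ be the vector $\partial/\partial u$ in the original coordinates $\xi$. The norms $\|v\|$ and $\|p\|_1$ refer to those coordinates.

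Replacing $p$ by $-p$ only exchanges the components, so we may assume that $\varphi$ is positive somewhere. The polynomial $\varphi''$ has a root $u_0$ of odd multiplicity $\mu\le m-3$. Replacing $u$ by $-u$ if necessary, we assume that $\varphi''<0$ just to the left of $u_0$. Fix $u_1\ne u_0$ with $\varphi(u_1)>0$.

For a number $a$ with $\varphi''(a)<0<\varphi'''(a)$, put
$$\lambda_0=-\frac{\delta\,\varphi'''(a)}{(m-2)\varphi''(a)},\qquad M_0=-\frac{\varphi''(a)}{m(m-1)\delta^{m-2}\lambda_0^2},\qquad\psi(t)=\frac1{M_0}\varphi\Big(a+\frac{t+\delta}{\lambda_0}\Big).$$
Let $\ell(t)$ be the tangent of $t^m$ at $t_1=-\delta+\lambda_0(u_1-a)$.

**Lemma 4.1.** *Every $a<u_0$ sufficiently close to $u_0$ satisfies $\varphi''(a)<0<\varphi'''(a)$ and:*

- (A1) $\|\psi''-q_\mu''\|_1<\eta/2$;
- (A2) $t^m-\ell+\psi\ge c_1(1+t^m)$ *on $\mathbb R$ for some $c_1>0$;*
- (A3) $c_FM_0\lambda_0^m>(L+\|p\|_1)\|v\|^m$.

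*Proof.* Near $u_0$ we have $\varphi''(u)\sim c(u-u_0)^\mu$ with $c>0$. This gives the signs, and $\lambda_0(u_0-a)\to\delta-b_\mu$. Hence, coefficientwise,
$$\psi''(t)=-m(m-1)\delta^{m-2}\,\frac{\varphi''(a+(t+\delta)/\lambda_0)}{\varphi''(a)}\to q_\mu''(t).$$
Moreover, $\Gamma=M_0\lambda_0^m$ is of order $(u_0-a)^{\mu+2-m}$ and tends to infinity. This proves (A1) and (A3).

For (A2), substitute $t=\lambda_0(u-a')$, where $a'=a+\delta/\lambda_0\to u_0$. With $U=u-u_1$,
$$M_0(t^m-\ell+\psi)=\Gamma\,U^2\,Q(u_1-a',U)+\varphi(u).$$
Here $Q(W,U)=\big((W+U)^m-W^m-mW^{m-1}U\big)/U^2$ is a positive definite form of degree $m-2$. Since $u_1\ne u_0$, the first term is at least $c'\Gamma(U^2+U^m)$, with $c'>0$ independent of $a$. Also $\varphi(u)\ge\varphi(u_1)/2-c''(U^2+U^m)$ for a constant $c''$. For large $\Gamma$ the sum is at least $\varphi(u_1)/2+U^m$. ∎

### 4.2. Extension to the whole space

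Fix $a$ and $c_1$ with the properties in Lemma 4.1. Replace the coordinate $u$ by $u+\langle\nabla_z\partial_u^2p(a,0),z\rangle/\varphi'''(a)$. This changes neither $\varphi$ nor $v$. In the new coordinates,
$$\nabla\partial_up(a,0)=(\varphi''(a),\alpha),\qquad\nabla\partial_u^2p(a,0)=(\varphi'''(a),0)\tag{4.1}$$
for some $\alpha\in\mathbb R^{n-1}$.

For small $\theta>0$, put $w=-\theta\alpha$ and $y=(1,w)$. Write $k,k'$ for $k(-\delta),k'(-\delta)$. Since $F=t^m+k(t)\|x\|^2+O(\|x\|^4)$,
$$\nabla\partial_yF(\zeta_*)=(B_1,2kw),\qquad\nabla\partial_y^2F(\zeta_*)=(B_2,4k'w),\tag{4.2}$$
where
$$B_1=m(m-1)\delta^{m-2},\qquad B_2=-m(m-1)(m-2)\delta^{m-3}+2k'\|w\|^2.$$
Define $\lambda$ and $M$ by
$$M\lambda^2(B_1+2k\|w\|^2)=-\varphi''(a),\qquad M\lambda^3(B_2+4k'\|w\|^2)=-\varphi'''(a),\tag{4.3}$$
and put $\Theta=2k-4k'B_1/B_2$. These three quantities are rational functions of $\theta$. At $\theta=0$ we have $\lambda=\lambda_0$, $M=M_0$, and $\Theta>0$ by (3.4). Finally, define
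$$T(u,z)=\zeta_*+\lambda(u-a)\,y+\frac1{\theta M\lambda\Theta}\Big(-\frac{4k'\langle w,z\rangle}{B_2},\,z\Big),$$
$$h=M\,(F-\ell)\circ T,\qquad g=p+h.\tag{4.4}$$

The linear part of $T$ is $S\operatorname{diag}(\lambda,(\theta M\lambda\Theta)^{-1}I)$, where
$$S=\begin{pmatrix}1&-4k'w^{\mathsf T}/B_2\\w&I\end{pmatrix}\to I\qquad(\theta\to0).$$
So $T$ is invertible for small $\theta>0$. Its inverse is rational in $\theta$ and regular at $\theta=0$, where it becomes $(t,x)\mapsto(a+(t+\delta)/\lambda_0,0)$. Hence
$$E:=M^{-1}p\circ T^{-1}-\psi(t)\to0.$$
Let $\nu$ be the Frobenius norm of the linear part of $T^{-1}$, with values in the coordinates $\xi$. Then $\nu\to\|v\|/\lambda_0$.

Put $c_2=\min\{\eta/2,c_1,c_K\}$. We call $\theta$ *admissible* if $T$ is defined and invertible, $\lambda,M>0$, and
$$\|w\|\le\eta,\qquad\|E\|_1\le c_2,\qquad c_FM\ge(L+\|p\|_1)\nu^m.\tag{4.5}$$
By the limits above and (A3), every sufficiently small $\theta>0$ is admissible.

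**Proposition 4.2.** *For admissible $\theta$, (4.4) is an undominated DC-SOS decomposition of degree $m$ that satisfies (2.1).*

*Proof.* We have $g=M\,G\circ T$, where $G=F-\ell+\psi+E$.

▷ **Convexity.** The chain rule, (4.2) and (4.3) give
$$\nabla\partial_uh(a,0)=(-\varphi''(a),w/\theta),\qquad\nabla\partial_u^2h(a,0)=(-\varphi'''(a),0).$$
These are the negatives of the vectors in (4.1), so $\nabla\partial_ug$ and $\nabla\partial_u^2g$ vanish at $(a,0)$. The invertible map $T$ sends $(a,0)$ to $\zeta_*$ and $\partial/\partial u$ to $\lambda y$. Therefore $G$ satisfies (3.3). By (A1) and (4.5), Lemma 3.4 applies, so $g$ is convex. The polynomial $h$ is convex because $F$ is.

▷ **Sums of squares.** Split each polynomial squared in (M4) into its even and odd parts in $r$, and average over $\pm r$. This gives
$$K(t,\rho)-c_K\rho^{d-1}=S_0(t,\rho)+\rho\,S_1(t,\rho)$$
with $S_0,S_1$ rational SOS. Substituting $\rho=\|x\|^2$ shows that $F-t^m-c_2\sum_ix_i^m$ is SOS. Since $t^m-\ell$ is nonnegative and univariate, $F-\ell$ is SOS. Furthermore,
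$$G=\big[t^m-\ell+\psi-c_2(1+t^m)\big]+\Big[F-t^m-c_2\sum_ix_i^m\Big]+\Big[c_2\Big(1+t^m+\sum_ix_i^m\Big)+E\Big].$$
The first bracket is SOS by (A2), and the last by (F2).

▷ **Undomination.** Let $s$, $g-s$ and $h-s$ be convex, and put $\tilde s=M^{-1}s\circ T^{-1}$. Then $\tilde s$ and $F-\tilde s$ are convex, and
$$0\le\partial_y^2\tilde s(\zeta_*)\le\partial_y^2G(\zeta_*)=0.$$
By Lemma 3.5, $s$ is affine. This is (U1). Property (U2) follows because $F-\ell$ vanishes at $(t_1,0)$.

▷ **Leading forms.** By (4.5),
$$h_{[m]}(\xi)\ge c_FM\nu^{-m}\|\xi\|^m\ge(L+\|p\|_1)\|\xi\|^m.$$
Since $|p_{[m]}(\xi)|\le\|p\|_1\|\xi\|^m$, we obtain (2.1). ∎

### 4.3. The algorithm and its complexity

> **Algorithm 4.1.** Undominated DC-SOS Decomposition (U-DCSOS)
>
> **Input:** Rational $p$ of degree $m-1$ or $m$, a rational witness, and rational $L\ge1$.
>
> **Output:** An undominated DC-SOS decomposition.
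>
> **Step 1:** Find a line by Lemma 2.6, normalize the signs, and find $\mu$ and $u_1$.
>
> **Step 2:** Find rational $a$ and $c_1$ with the properties in Lemma 4.1.
>
> **Step 3:** Try $\theta=1,\frac12,\frac14,\dots$ until $\theta$ is admissible.
>
> **Step 4:** Return (4.4), exchanging $g$ and $h$ if $p$ was negated.

*Proof of Theorem 2.3.* Part (i) is Proposition 4.2.

For (ii), the model and its constants are fixed with $m$. Once the line is known, Steps 1 and 2 involve only $\varphi$, whose degree is bounded, and the number $(L+\|p\|_1)\|v\|^m$. Their conditions are formulas of fixed size, and they define sets with nonempty interior by Lemma 4.1. These steps therefore take polynomial time, by root isolation and (F3).

Since $S-I$ has rank at most two, the entries of $T^{-1}$ are rational functions of $\theta$ of bounded degree. The same holds for $M$, $\nu^m$ and the $O(n^m)$ coefficients of $E$. All these functions have coefficients of polynomial bit size and are regular at $0$. At $\theta=0$ the inequalities (4.5) are strict, with rational margins of polynomial bit size. Hence Step 3 stops after polynomially many trials.

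The SOS representations in Proposition 4.2 use only a fixed certificate for (M4), Hurwitz's identity and two nonnegative univariate rational polynomials of degree at most $m$. Rational SOS representations of the latter are computable in polynomial time [7]. ∎

## 5. Lower bounds

### 5.1. Number of DCA iterations

**Theorem 5.1.** *Let $p=g-h$ be a decomposition from Theorem 2.3. Let $\mathcal D$ be a closed convex set on which $p$ is bounded below. For every $\xi^0\in\mathcal D$, the iterates of (DCA) satisfy*
$$\|\xi^j-\xi^0\|^m\le\frac{j^{m-1}}{c_mL}\Big(p(\xi^0)-\inf_{\mathcal D}p\Big),$$
*where $c_m>0$ depends only on $m$. Thus, for fixed $p$, $\mathcal D$ and $\xi^0$, moving any fixed positive distance requires $\Omega(L^{1/(m-1)})$ iterations.*

*Proof.* Let $e=\xi^{i+1}-\xi^i$. The definition of the step gives $g(\xi^{i+1})-g(\xi^i)\le\langle\nabla h(\xi^i),e\rangle$. Hence
$$p(\xi^i)-p(\xi^{i+1})\ge h(\xi^i+e)-h(\xi^i)-\langle\nabla h(\xi^i),e\rangle=\int_0^1(1-t)\,\partial_e^2h(\xi^i+te)\,dt.$$
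The polynomial $t\mapsto\partial_e^2h(\xi^i+te)$ is nonnegative, and its coefficient of $t^{m-2}$ is $m(m-1)h_{[m]}(e)$. By the equivalence of norms on polynomials of degree at most $m-2$, the integral is at least $c_mL\|e\|^m$. Sum over $i<j$ and apply Hölder's inequality. ∎

Note that (2.1) has no analogue for $m=2$. If two quadratic components both have positive definite Hessians, a small multiple of $\|\xi\|^2$ can be removed from both without losing convexity.

### 5.2. NP-hardness

**Theorem 5.2.** *The following tasks are NP-hard.*

*(i) For fixed even $m\ge4$: given a rational $p$ of degree $m$, find a DC decomposition with (U1), respectively a DC-SOS decomposition with (U2).*

*(ii) For fixed $D\ge4$: given a rational $p$ of degree $D$, a witness, and a DC-SOS decomposition $p=g-h$ of minimal degree, find a convex (respectively CSOS) polynomial $s$ such that $(g-s)-(h-s)$ is a DC decomposition with (U1) (respectively a DC-SOS decomposition with (U2)).*

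Part (i) adapts the argument of [2, Proposition 4].

*Proof.* Deciding whether a biquadratic form $b(x;y)$ is nonnegative is NP-hard. Let
$$R=\sum_i(x_i^4+y_i^4)+\sum_{i<j}(x_i^2x_j^2+y_i^2y_j^2).$$
By [3, Theorem 2.3], $b\ge0$ if and only if $b+\gamma_0R$ is convex, for an explicit $\gamma_0$ of polynomial size. The equivalence persists for every $\gamma\ge\gamma_0$. Indeed, $R$ is convex, and the second derivative of $b+\gamma R$ at $(x,0)$ in the direction $(0,y)$ is $2b(x;y)$. For $\gamma\ge\|b\|_1$ the form is SOS by (F2). So it is NP-hard to decide whether an SOS quartic form $\pi(\xi)$ is convex.

(i) Take $p=\pi(\xi)+u^m$. If $\pi$ is convex, then $p$ is CSOS and $s=h$ can be removed. So $h$ is affine under either property. Conversely, if $h$ is affine, then $\pi$ is convex.

(ii) Put $m=2\lceil D/2\rceil$, with $\kappa=1$ for odd $D$ and $\kappa=2$ for even $D$. Let $\varrho=3\|\pi\|_1\|\xi\|^4$, so that $\pi+\varrho$ is CSOS. Take
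$$g=\pi+\varrho+\kappa(u+1)^m,\qquad h=\varrho+(u-1)^m.$$
Then $p=g-h$ has degree $D$, and the $u$-direction at $u=\pm1$ gives a witness.

Let $s$ be a solution. The nonnegative polynomial $\partial_u^2s$ is bounded by constant multiples of both $(u+1)^{m-2}$ and $(u-1)^{m-2}$, so it vanishes. By (F1), $s=s_0(\xi)+cu$. Then $\varrho_0=\varrho-s_0$ and $\pi+\varrho_0$ are convex. In the CSOS case $c=0$, and $\varrho_0=(h-s)|_{u=1}$ is CSOS.

If $\varrho_0$ is affine, then $\pi$ is convex. If $\pi$ is convex, then $\varrho_0$ can still be removed from both components, so it is affine. Thus $s$ decides the convexity of $\pi$. ∎

Table 1 collects the complexity results.

**Table 1.** Complexity of undominated DC-SOS decomposition in fixed degree.

| Task | Odd degree $\ge3$ | Even degree $\ge4$ |
|---|---|---|
| Find one | polynomial time | NP-hard |
| Find one, given a witness | polynomial time | polynomial time |
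| Reduce a given decomposition to one | NP-hard for degree $\ge5$ | NP-hard |

## 6. Conclusions and Perspectives

We showed that exact DC-SOS decompositions of minimal degree can also be made undominated, for every polynomial of degree at least three that is neither convex nor concave. In fixed degree this takes polynomial time, given a witness, and no witness is needed in odd degree. Theorem 5.2 limits further algorithmic improvement. Theorem 5.1 shows that undomination alone does not bound the number of DCA iterations, so a quantitative criterion such as that of [2] is also needed. We do not propose (U-DCSOS) as a practical preprocessing step, since its components can be very large.

Three questions remain. (1) Can a given decomposition of a cubic be reduced to an undominated one in polynomial time? (2) Can the running time be made polynomial in the length of the coefficient list when the degree is part of the input? (3) How small can the curvature of an efficiently computable undominated decomposition be?
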